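\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont,braket}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}\mkern1mu}
\newcommand{\id}{{\mathds1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\derv}{\mathsf{derv}}
\renewcommand{\epsilon}{\varepsilon}

\title{\LARGE\bf Minimal Times for Cooling a Quantum Register\\ through a Markovian Subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a Markovian quantum system and an attached noiseless register can be brought to a joint pure state under fast unitary control.
For two qubits, one of them amplitude damped, we prove a conjecture of Malvetti on the achievable eigenvalue derivatives, and so obtain an unconditional solution of the optimal cooling problem.
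We then pass to large registers.
For every coolable Lindblad generator and fixed accuracy, we determine the minimal cooling time to leading order as the register dimension grows.
For an amplitude-damped qubit we also find the second-order term, as well as the leading term uniformly over all infidelities up to $1/2$.
Both are attained by an explicit protocol built from permutations.
In particular, cooling $N$ qubits to fixed accuracy through a single one, damped at unit rate, takes time $(2.489\ldots+o(1))N$.
\end{abstract}

\section{INTRODUCTION}

A quantum register has to be initialized before it can be used, and often only a small part of it is coupled to a cold environment.
All of the entropy must then leave through this part.
If the noise is Markovian and unitary control is fast, the time needed is governed by a reduced control system for the eigenvalues of the state~\cite{Sklarz04,Reduced23,LindbladReduced23}.
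Optimal solutions are known for the three-level $\Lambda$-system~\cite{Sklarz04} and for a single qubit~\cite{Qubit24}.
Our starting point is the work of Malvetti~\cite{Malvetti24}, who derived time-optimal protocols for rank-one qubit systems, for the three-level $\mathrm V$-system, and for the \emph{spin-spin system}, which consists of a damped and a noiseless qubit.
The last of these results is conditional on~\cite[Conj.~6.3]{Malvetti24}.
For $N$ qubits of which one is damped, Bergholm, Wilhelm and Schulte-Herbr\"uggen~\cite{Bergholm16} analyzed the protocol that cools the qubits one at a time, and found faster controls numerically in small examples.
Even with instantaneous swaps, the one-at-a-time protocol needs time of order $N\log N$.

Here we prove Malvetti's conjecture, solve the spin-spin system for every initial state, and determine minimal cooling times asymptotically in the size of the register.
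For instance, if one of $N$ qubits is damped at unit rate, the least time in which every initial state can be cooled to a fixed infidelity $\epsilon\in(0,1)$ is
$$
\frac{N\log2}{w}+\frac{\sqrt{(1+w)N\log2}}{w}\,\Phi^{-1}(1-\epsilon)+o(\sqrt N).
$$
Here $\Phi$ is the standard normal distribution function, and $w=0.27846\ldots$ solves $we^{1+w}=1$.

For a general coolable generator, the leading term is set by the largest rate at which the generator can lower the entropy.
This is a continuous-time counterpart of the distillable work of a channel, found by Navascu\'es and Garc\'ia-Pintos~\cite{NGP15}, and of the thermodynamic capacity~\cite{FBB19}.
Our protocol for this case adapts the block scheme of~\cite{NGP15} so that no catalyst has to be supplied.
The finer results for the damped qubit use other tools: Edmonds' matching polytope~\cite{Edmonds65} for the protocol, and a verification argument of Hamilton--Jacobi--Bellman type, cf.~\cite{Sklarz04}, for the speed limits.

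\subsection*{Outline}

Sec.~\ref{sec:prelim} fixes the control model.
Sec.~\ref{sec:coolable} treats arbitrary coolable systems with a large register (Theorem~\ref{thm:general}).
Sec.~\ref{sec:derivs} studies the achievable derivatives of a damped qubit with a register and proves the conjecture (Theorem~\ref{thm:conjecture}).
Sec.~\ref{sec:cooling} gives the exact solution for two qubits (Theorem~\ref{thm:two}) and the sharp asymptotics for large registers (Theorem~\ref{thm:large}).

\section{PRELIMINARIES}\label{sec:prelim}

All logarithms are natural, and $S(\rho)=-\tr(\rho\log\rho)$.

\subsection{Full and reduced control system}

On $\C^n$ consider the generator
$$
\textstyle -L(\rho)=-\iu[H_0,\rho]+\sum_k\big(V_k\rho V_k^*-\tfrac12\{V_k^*V_k,\rho\}\big)
$$
and the control system
\begin{equation}\label{eq:full}\tag{\sf F}
\textstyle\dot\rho=-\iu\sum_j u_j(t)[H_j,\rho]-L(\rho).
\end{equation}
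We always assume \emph{fast unitary control}: the $u_j$ are arbitrary locally integrable functions, and the Lie algebra generated by the $\iu H_j$, $j\ge1$, contains $\mathfrak{su}(n)$.
For a unitary $U$ put $J_{ij}=J(U)_{ij}=\sum_k|\bra iU^*V_kU\ket j|^2$.
The reduced system, with measurable control $U(t)$, acts on probability vectors by
\begin{equation}\label{eq:red}\tag{\sf R}
\textstyle\dot\lambda_i=\sum_j(J_{ij}\lambda_j-J_{ji}\lambda_i).
\end{equation}
We write $\derv(\lambda)$ for the set of these derivatives as $U$ varies.
For every $c\in\R^n$,
\begin{equation}\label{eq:pairing}
\textstyle c\cdot\dot\lambda=\sum_{i,j}J_{ij}(c_i-c_j)\lambda_j .
\end{equation}
Since the rates $J_{ij}$ are bounded, positive entries of $\lambda$ stay positive.

We use the following equivalence~\cite{Reduced23,LindbladReduced23}, see also~\cite[Prop.~3.2]{Malvetti24}.
For $T>0$, the set of states reachable from $\rho_0$ at time $T$ in~\eqref{eq:full} has the same closure as the set of states whose spectrum is reachable from that of $\rho_0$ at time $T$ in~\eqref{eq:red}.
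We call the states in this closure, and their spectra, \emph{attainable}.
It therefore suffices to prove speed limits for~\eqref{eq:red}.
Conversely, protocols may use instantaneous unitaries and arbitrary Hamiltonians, since the closure is unitarily invariant and does not depend on $H_0$.

\subsection{Cooling time}

The \emph{infidelity} of a state is one minus its largest eigenvalue.
Given a generator on $\C^m$, we attach a noiseless register $\C^d$.
Thus $n=md$, the Lindblad terms are $V_k\otimes\id_d$, and control is fast on the whole space.
Let $T_d(\epsilon)$ be the infimum of the times $T>0$ at which infidelity at most $\epsilon$ is attainable from every initial state.
If a time has this property, so does every later time, because one can wait before starting.

In upper bounds on $T_d(\epsilon)$ we may also use random unitaries.
Indeed, the final population of a fixed target vector is linear in the state, so some realization does at least as well as the average.
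Applying a Haar random unitary at the start shows that $\id/n$ is the worst initial state.

\section{COOLABLE SYSTEMS WITH A REGISTER}\label{sec:coolable}

A generator $-L$ on $\C^m$, $m\geq2$, is \emph{coolable} if there is a Hamiltonian $H$ such that all solutions of $\dot\omega=-(\iu\ad_H+L)\omega$ converge to the same pure state.
Equivalently, the $V_k$ have a common eigenvector that is not a common left eigenvector~\cite[Thm.~4.1]{Malvetti24}.
The time needed is determined by
$$
\gamma^\star=\sup_{\omega>0}\,-\tr\big(L(\omega)\log\omega\big),
$$
the supremum of $-dS/dt$ over full-rank states on $\C^m$.

\begin{theorem}\label{thm:general}
Let $-L$ be coolable. Then $0<\gamma^\star<\infty$, and for every fixed $\epsilon\in(0,1)$,
$$
\lim_{d\to\infty}\frac{T_d(\epsilon)}{\log d}=\frac1{\gamma^\star}.
$$
\end{theorem}

\begin{proof}
The solution with Hamiltonian $H$ that starts at $\id/m$ keeps full rank, and its entropy tends to zero. Hence $\gamma^\star>0$.

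\emph{Lower bound.}
As is customary for strong converses, we use R\'enyi entropies.
For $\beta\in(0,1)$ let
\begin{align*}
f_\beta(\omega)&=\textstyle\frac1\beta\sum_k\tr\big(\omega^\beta V_k\omega^{1-\beta}V_k^*-\omega V_k^*V_k\big)\\
&=\textstyle\frac1\beta\sum_{i,j}J_{ij}\big(\omega_i^\beta\omega_j^{1-\beta}-\omega_j\big),
\end{align*}
where the second line is written in an eigenbasis of $\omega$.
This function is continuous, and it is concave by Lieb's theorem~\cite{Lieb73}.
Let $\gamma_\beta$ be its maximum over states on $\C^m$.

As $\beta\downarrow0$, the functions $f_\beta$ decrease pointwise to a concave function $f_0$ with values in $[-\infty,\infty)$.
On full-rank states $f_0(\omega)=-\tr(L(\omega)\log\omega)$.
Concavity, applied to mixtures with $\id/m$, gives $\sup f_0=\gamma^\star$.
In particular $\gamma^\star\le\gamma_\beta<\infty$.
For $\gamma>\gamma^\star$ the nested compact sets $\{f_\beta\ge\gamma\}$ have empty intersection, so one of them is empty.
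Thus $\gamma_\beta\to\gamma^\star$.

The bound $f_\beta\leq\gamma_\beta$ persists when the register is attached.
Indeed, $f_\beta$ is then concave and invariant under unitaries on the register.
Averaging over these produces a state $\omega\otimes\id/d$, where the value is $f_\beta(\omega)$.
Now put $\alpha=1/(1-\beta)$.
Applying the bound to the state with eigenvalues proportional to $\lambda_i^\alpha$, we obtain from~\eqref{eq:pairing}
\begin{align*}
\textstyle\frac d{dt}\sum_i\lambda_i^\alpha
&=\textstyle\alpha\sum_{i,j}J_{ij}(\lambda_i^{\alpha-1}\lambda_j-\lambda_j^\alpha)\\
&\le\textstyle(\alpha-1)\gamma_\beta\sum_i\lambda_i^\alpha .
\end{align*}
Starting from $\id/n$, this gives $\max_i\lambda_i(T)\le e^{\beta(\gamma_\beta T-\log n)}$.
Hence $\gamma_\beta T_d(\epsilon)\ge\log n+\beta^{-1}\log(1-\epsilon)$.
Let $d\to\infty$ and then $\beta\to0$.

\emph{Upper bound.}
Fix a full-rank $\omega$ and $\delta>0$ such that $\omega'=e^{-\delta L}\omega$ satisfies $G:=S(\omega)-S(\omega')>0$.
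The ratio $G/\delta$ can be taken arbitrarily close to $\gamma^\star$.
Fix $0<\eta<G/4$, and put $K=\lceil(\log d)^{1/3}\rceil$ and $D=\lfloor d/m^{K-1}\rfloor$.

We work in a subspace $(\C^m)^{\otimes K}\otimes\C^D$ of $\C^m\otimes\C^d$ whose first factor is the noisy system.
It carries weight $1-o(1)$ of the initial state $\id/n$.
Call the first $K$ factors \emph{sites}.
By swapping, we can expose any one site to the noise while the others are idle.
Exposing each site for time $K$ with Hamiltonian $H$ \emph{resets} the sites to a pure state.
A convergent semigroup in finite dimension converges exponentially, so a reset has diamond-norm error $O(Ke^{-cK})$ for some $c>0$.
We begin with a reset. Up to the errors mentioned, this leaves a state of rank at most $D$.

Let $a=\lfloor e^{K(S(\omega)-\eta)}\rfloor$ and $b=\lceil e^{K(S(\omega')+\eta)}\rceil$.
We restrict to typical subspaces~\cite{Schumacher95} and use Hoeffding's inequality, decreasing $c$ if necessary.
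Up to trace-norm errors $O(e^{-cK})$, the state $\omega^{\otimes K}$ then has all eigenvalues at most $1/a$, and $\omega'^{\otimes K}$ has rank at most $b$.

One round acts on a state of rank at most $r\le D$ as follows.
Rotate its support into a product subspace $\C^a\otimes\C^{\lceil r/a\rceil}$ of the sites and $\C^D$, and make the state uniform on that subspace by a random unitary.
The uniform state on $\C^a$ majorizes every state with eigenvalues at most $1/a$, so a further random unitary on the sites prepares $\omega^{\otimes K}$.
Finally expose each site for time $\delta$.
The round takes time $K\delta$ and, up to error $O(e^{-cK})$, leaves rank at most $b\lceil r/a\rceil\le(b/a)r+b$.

For large $d$ we have $b/a\le e^{-K(G-3\eta)}\le\frac13$ and $b\le D/2$, so rounds can be repeated.
After $k=\lceil\log d/(K(G-3\eta))\rceil$ rounds the rank is at most $1+2b\le a\le m^K$.
We rotate the support into the sites, leaving $\C^D$ pure, and reset once more.
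Channels contract the trace norm, so the errors add up to at most $O((k+K)e^{-cK})+o(1)=o(1)$.
The total time is
$$
2K^2+kK\delta=\frac{\delta\log d}{G-3\eta}+o(\log d).
$$
Let $\eta\to0$ and $G/\delta\to\gamma^\star$.
\end{proof}

\section{ACHIEVABLE DERIVATIVES}\label{sec:derivs}

For the rest of the paper the noisy system is a qubit damped at unit rate.
Thus $n=2d$, and the only Lindblad term is $V=\ket0\!\bra1\otimes\id_d$.
The spin-spin system is the case $d=2$.

Write the $i$-th column of $U$ as $\ket0\otimes x_i+\ket1\otimes y_i$.
Then $J_{ij}=|\langle x_i,y_j\rangle|^2$ and $\sum_ix_ix_i^*=\sum_iy_iy_i^*=\id_d$. Hence
\begin{equation}\label{eq:degree}
\begin{gathered}
\textstyle\sum_jJ_{ij}=\|x_i\|^2,\qquad\sum_jJ_{ji}=\|y_i\|^2,\\
\|x_i\|^2+\|y_i\|^2=1 .
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:trivial}
-\lambda_i\le\dot\lambda_i\le\max_{j\ne i}\lambda_j .
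\end{equation}
Equations~\eqref{eq:pairing} and~\eqref{eq:degree} also give the following bound.

\begin{lemma}\label{lem:pair}
If $c,z\in\R^n$ satisfy $(c_i-c_j)\lambda_j\le z_i+z_j$ for all $i,j$, including $i=j$, then $c\cdot\dot\lambda\le\sum_iz_i$ for all $\dot\lambda\in\derv(\lambda)$.
\end{lemma}

A permutation matrix $U$ splits the levels into $d$ pairs, and in each pair one level decays into the other at unit rate. We write such a pair as $j\to i$.
Every oriented perfect matching of the levels arises in this way.
Let $\mathcal P(\lambda)$ be the convex hull of the corresponding derivatives.

\subsection{Spin-spin system}

The next inequality describes the triangular facets of $\mathcal P(\lambda)$ identified in~\cite[Lem.~6.4]{Malvetti24}.
Its validity on $\derv(\lambda)$ was supported there only numerically.

\begin{lemma}\label{lem:triangle}
Let $d=2$ and $\lambda_2\ge\lambda_3\ge\lambda_4$, with no order condition on $\lambda_1$. Put $q=\lambda_3+\lambda_4$.
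Then every $\dot\lambda\in\derv(\lambda)$ satisfies
\begin{equation}\label{eq:triangle}
q\dot\lambda_1+(\lambda_2-\lambda_3)(\dot\lambda_1+\dot\lambda_2)\le q\lambda_2 .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:trivial} we have $\dot\lambda_1+\dot\lambda_2=-\dot\lambda_3-\dot\lambda_4\le q$, which settles the case $q=0$.
Otherwise let $\theta=q/(\lambda_2+\lambda_4)\in(0,1]$ and $c=(1,1-\theta,0,0)$.
The claim becomes $c\cdot\dot\lambda\le\theta\lambda_2$.
For fixed $\theta$ and $U$ this is linear in $\lambda$, and
\begin{align*}
\lambda={}&\lambda_1(1,0,0,0)+\tfrac{\lambda_4}\theta(0,2-\theta,\theta,\theta)\\
&+\tfrac{\lambda_3-\lambda_4}\theta(0,1,\theta,0).
\end{align*}
So it suffices to check the three unnormalized vectors on the right.
For the first, every term of~\eqref{eq:pairing} is non-positive.
For the second, apply Lemma~\ref{lem:pair} with $z=(\theta,\theta(1-\theta),0,0)$.

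For the third, define the $2\times2$ matrices
$$
X=x_1x_1^*+(1-\theta)x_2x_2^*,\qquad Y=y_2y_2^*+\theta y_3y_3^*,
$$
which satisfy $0\le X,Y\le\id$, and put $\xi=(1-\theta)\|x_2\|^2$.
By~\eqref{eq:pairing} and~\eqref{eq:degree},
$$
c\cdot\dot\lambda=\tr(XY)-(1-\theta)\|y_2\|^2=\tr(XY)+\xi-1+\theta.
$$
We must therefore show that $\tr(XY)+\xi\le1$.

Testing $X$ on a unit vector orthogonal to $x_1$ shows that its smaller eigenvalue is at most $\xi$.
If $\nu_1\ge\nu_2$ are the eigenvalues of $Y$, von Neumann's trace inequality gives $\tr(XY)\le\nu_1+\xi\nu_2$.
Next, $s\mapsto\det(\id-y_2y_2^*-sy_3y_3^*)$ is affine, equals $\|x_2\|^2$ at $s=0$, and is non-negative at $s=1$.
Evaluating at $s=\theta$ gives $(1-\nu_1)(1-\nu_2)\ge\xi$. Therefore
\begin{align*}
\tr(XY)+\xi&\le\nu_1+\xi(1+\nu_2)\\
&\le\nu_1+(1-\nu_1)(1-\nu_2^2)\le1 .
\end{align*}
\end{proof}

We can now prove~\cite[Conj.~6.3]{Malvetti24}.

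\begin{theorem}\label{thm:conjecture}
For $d=2$ and every probability vector $\lambda$ we have $\conv(\derv(\lambda))=\mathcal P(\lambda)$.
\end{theorem}

\begin{proof}
It suffices to show that every linear functional $c$ attains its maximum over $\derv(\lambda)$ at a permutation.
Label the levels so that $c_1\ge\dots\ge c_4$, and put $f_k=\dot\lambda_1+\dots+\dot\lambda_k$.
Then $c\cdot\dot\lambda=\sum_{k=1}^3(c_k-c_{k+1})f_k$.

Let $q=\lambda_3+\lambda_4$ and $s=\max(\lambda_3,\lambda_4)$.
The matching $\{2\to1,\,4\to3\}$ gives $f=(\lambda_2,0,\lambda_4)$.
One of the two matchings from $\{3,4\}$ to $\{1,2\}$ gives $f=(s,q,\lambda_4)$.
By~\eqref{eq:trivial}, every achievable derivative has
$$
f_1\le\max(\lambda_2,s),\qquad f_2\le q,\qquad f_3\le\lambda_4 .
$$
If $\lambda_2\le s$, the second matching is thus optimal.

If $\lambda_2>s$, then Lemma~\ref{lem:triangle}, with levels $3$ and $4$ exchanged if necessary, gives $qf_1+(\lambda_2-s)f_2\le q\lambda_2$.
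Both matchings attain equality here.
The vector $(c_1-c_2,c_2-c_3)$ is a non-negative combination of $(q,\lambda_2-s)$ with either $(1,0)$ or $(0,1)$.
The first matching is optimal in the former case, and the second in the latter.
\end{proof}

\subsection{Arbitrary registers}

For $d>2$ we obtain the same statement up to a constant factor.
We use Edmonds' theorem~\cite{Edmonds65}: non-negative weights on the edges of a complete graph are a convex combination of matchings, not necessarily perfect, if and only if the weights at each vertex sum to at most $1$ and the weights inside each odd vertex set $I$ sum to at most $(|I|-1)/2$.

\begin{proposition}\label{prop:54}
For all $d$ and $\lambda$ we have $\derv(\lambda)\subseteq\frac54\mathcal P(\lambda)$.
\end{proposition}

\begin{proof}
Let $I$ be an odd set with $|I|\ge3$, and let $A$ be the corresponding principal submatrix of $U^*VU$.
For $|\zeta|=1$ the Hermitian matrix $A_\zeta=\zeta A+\bar\zeta A^*$ is a contraction, because $\zeta V+\bar\zeta V^*$ is unitary.
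Its determinant is real and changes sign under $\zeta\mapsto-\zeta$, so it vanishes for some $\zeta$.
For this $\zeta$,
$$
\textstyle4\sum_{i,j\in I}J_{ij}=\tr(A_\zeta^2)+\tr(A_{\iu\zeta}^2)\le2|I|-1\le\frac52(|I|-1).
$$
Together with~\eqref{eq:degree}, this shows that the edge weights $\frac45(J_{ij}+J_{ji})$ are the marginals of a random matching.
Orient each of its edges as $j\to i$ with probability $J_{ij}/(J_{ij}+J_{ji})$.
Pair the remaining levels arbitrarily, and orient these pairs as $j\to i$ with probability $\lambda_i/(\lambda_i+\lambda_j)$, or arbitrarily if both entries vanish.
The added pairs carry no net flow, so the mean derivative is $\frac45\dot\lambda$.
\end{proof}

Thus mixtures of permutations can follow any solution of~\eqref{eq:red} at four fifths of its speed.

\section{OPTIMAL COOLING}\label{sec:cooling}

\subsection{Spin-spin system}

Let $d=2$. Order the initial eigenvalues decreasingly, and put $p_0=\lambda_2+\lambda_4$, $q_0=\lambda_3+\lambda_4$ and $r_0=\lambda_4$.
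We consider the two-stage protocols proposed in~\cite{Malvetti24}: place the eigenvalues on $\ket{00},\ket{01},\ket{10},\ket{11}$, wait for time $t$, swap the qubits, and wait for time $T-t$.
The resulting spectrum is
$$
\mu^t=(1-\bar p-\bar q+\bar r,\ \bar p-\bar r,\ \bar q-\bar r,\ \bar r),
$$
where $\bar p=p_0e^{t-T}$, $\bar q=q_0e^{-t}$ and $\bar r=r_0e^{-T}$.

\begin{theorem}\label{thm:two}
For $d=2$, every spectrum attainable at time $T$ is majorized by $\mu^t$ for some $t\in[0,T]$.
Hence one swap suffices to maximize any continuous Schur-convex function of the final state.
The least attainable infidelity is
$$
\begin{cases}
(p_0-r_0)e^{-T}+q_0&\text{if }p_0e^{-T}\ge q_0,\\
2\sqrt{p_0q_0}\,e^{-T/2}-r_0e^{-T}&\text{otherwise.}
\end{cases}
$$
\end{theorem}

\begin{proof}
Let $\lambda(s)$ be the decreasing rearrangement of a solution of~\eqref{eq:red}.
It is Lipschitz.
Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, so $\dot\lambda\in\derv(\lambda)$ almost everywhere.
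If $q_0=0$, then $\dot\lambda_1\le1-\lambda_1$ shows that $\mu^0$ majorizes $\lambda(T)$.
So assume $q_0>0$ and define
\begin{gather*}
q=\lambda_3+\lambda_4,\qquad Q(s)=\min_{[0,s]}q,\qquad R(s)=r_0e^{-s},\\
P=1-\lambda_1-Q+R=\lambda_2+(q-Q)+R .
\end{gather*}
By~\eqref{eq:trivial} we have $\lambda_4\ge R$, and $Q(T)=q_0e^{-t}$ for some $t\in[0,T]$.

We claim that $e^sPQ$ is non-decreasing. Since $P-R\ge\lambda_2$,
$$
\tfrac d{ds}(PQ)+PQ\ge Q(\lambda_2-\dot\lambda_1)+(P-Q)\dot Q .
$$
Where $\dot Q=0$, the right side is non-negative by~\eqref{eq:trivial}.
At almost every other time we have $Q=q$ and $\dot Q=-(\dot\lambda_1+\dot\lambda_2)<0$.
Then $P-Q=\lambda_2+R-q\le\lambda_2-\lambda_3$, and the right side is non-negative by~\eqref{eq:triangle}.

It follows that $P(T)\ge p_0q_0e^{-T}/Q(T)=\bar p$.
At time $T$ we therefore have
$$
\lambda_1\le1-\bar p-\bar q+\bar r,\qquad\lambda_3+\lambda_4\ge\bar q,\qquad\lambda_4\ge\bar r .
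$$
So the partial sums of $\lambda(T)$ are bounded by those of $\mu^t$, which can only increase when $\mu^t$ is sorted.
Compactness of $[0,T]$ extends this to all attainable spectra.
Minimizing $\bar p+\bar q-\bar r$ over $t$, using $\bar p\bar q=p_0q_0e^{-T}$ and $p_0\ge q_0$, gives the formula.
\end{proof}

\subsection{Large registers}

Cooling the qubits one at a time is thus optimal for two qubits.
For many qubits it is far from optimal.
Put $\ell=\log n$ and $E=\log(1/\epsilon)$, and define
$$
k(\theta)=\sup_{\Delta>0}\frac{1-e^{-\theta\Delta}}{1+e^\Delta},\qquad
\tau(\ell,E)=\inf_{\theta>0}\frac{\theta\ell+E}{k(\theta)} .
$$

\begin{theorem}\label{thm:large}
Consider a qubit damped at unit rate with a register of dimension $d$.

(a) For fixed $\epsilon\in(0,1)$ and $d\to\infty$,
$$
T_d(\epsilon)=\frac\ell w+\frac{\sqrt{(1+w)\ell}}w\,\Phi^{-1}(1-\epsilon)+o(\sqrt\ell).
$$

(b) For all $d$ and $\epsilon\in(0,1)$ we have $T_d(\epsilon)\le\tau(\ell,E)$.
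As $d\to\infty$, uniformly in $\epsilon\in(0,\frac12]$,
$$
T_d(\epsilon)=(1+o(1))\,\tau(\ell,E).
$$

In both parts the upper bound is achieved by diagonalizing the initial state and then switching between permutations.
\end{theorem}

The function $\tau$ interpolates between $\ell/w$ for $E\ll\ell$ and $2E$ for $E\gg\ell$.
We construct the protocol here and prove the lower bounds in the next subsection.
The idea is to let each level decay into levels whose index is smaller by a factor $e^{\Delta}$.

\begin{proposition}\label{prop:protocol}
Let $\Delta>0$ and $b=1/(1+e^\Delta)$, and let $Z$ be a Poisson variable with mean $bT$.
From every diagonal state, infidelity at most $\Pr(Z<\ell/\Delta)$ is attainable at time $T$ using permutations.
\end{proposition}

\begin{proof}
For $j\ge2$ let $r_{ij}$ be the length of
$$
[b(j-2),\,b(j-1)]\cap[(1-b)(i-1),\,(1-b)i].
$$
Then $\sum_ir_{ij}=b$ and $\sum_jr_{ij}\le1-b$.
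Moreover, $r_{ij}>0$ implies $i-1<e^{-\Delta}(j-1)$, and in particular $i<j$.

Regard the $r_{ij}$ as edge weights.
They sum to at most $1$ at each vertex.
Inside a non-empty set $I$ they sum to at most $b(|I|-1)\le(|I|-1)/2$, since the smallest element of $I$ sends nothing to $I$.
By Edmonds' theorem they are a convex combination of matchings.
Complete each of these to a perfect matching, and orient all edges towards the smaller index.
By the Trotter formula, fast switching between the corresponding permutations approximates the flow of the averaged generator.

This flow is the law of a Markov chain on $\{1,\dots,n\}$ that never moves up.
From each $j\ge2$ it makes the jumps with rates $r_{ij}$, whose total rate is $b$, and possibly further downward jumps.
A jump of the first kind divides $j-1$ by at least $e^\Delta$.
Once there have been at least $\ell/\Delta$ such jumps we have $j-1<1$, so the chain is at level~$1$.
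\end{proof}

Markov's inequality gives, for every $\theta>0$,
$$
\Pr(Z<\ell/\Delta)\le\exp\big(\theta\ell-bT(1-e^{-\theta\Delta})\big).
$$
Optimizing over $\theta$ and $\Delta$ proves $T_d(\epsilon)\le\tau(\ell,E)$.
For part~(a) take $\Delta=1+w$, so that $b=w/(1+w)$, and let
\begin{equation}\label{eq:window}
T=\big(\ell+\zeta\sqrt{(1+w)\ell}\,\big)/w
\end{equation}
with $\zeta\in\R$ fixed.
Then $bT=\ell/\Delta+\zeta\sqrt{\ell/\Delta}$, so $\Pr(Z<\ell/\Delta)\to\Phi(-\zeta)$ by the central limit theorem.
This proves the upper bound in~(a).

\subsection{Speed limits}

To bound arbitrary controls, we use test functions for which only an inequality in two eigenvalues has to be checked.
Below, $t$ denotes the remaining time.

\begin{lemma}\label{lem:compare}
Let $\Psi(t,x)$ be $C^1$ on $[0,T]\times(0,1]$ and concave in $x$, and let $\chi(t)\ge0$ be continuous.
Put $z=-\partial_t\Psi+\chi x$.
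Suppose that at each $t$, for all $0<y\le x\le1$,
\begin{equation}\label{eq:twopoint}
y\big(\partial_x\Psi(y)-\partial_x\Psi(x)\big)\le z(x)+z(y).
\end{equation}
Then every solution of~\eqref{eq:red} starting from the uniform vector satisfies
$$
\textstyle\sum_i\Psi(0,\lambda_i(T))\ge n\Psi(T,1/n)-\int_0^T\chi(t)\,dt .
$$
\end{lemma}

\begin{proof}
Taking $y=x$ shows that $z\ge0$.
By concavity, \eqref{eq:twopoint} then also holds for $y>x$.
Lemma~\ref{lem:pair}, with $c_i=-\partial_x\Psi(T-s,\lambda_i)$ and $z_i=z(T-s,\lambda_i)$, gives
$\frac d{ds}\sum_i\Psi(T-s,\lambda_i(s))\ge-\chi(T-s)$.
Now integrate.
\end{proof}

\subsubsection{Lower bound in Theorem~\ref{thm:large}(a)}

Let $T$ be given by~\eqref{eq:window}.
Put $v=w(1+w)$, $M=\ell^{1/8}$ and $\sigma=\sqrt{vt+M^2}$, and define
\begin{align*}
h(t,s)&=\Phi\big((s-M^2-wt)/\sigma\big),\\
g(t,s)&=\textstyle\int_0^\infty e^{-r}h(t,s+r)\,dr,\\
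\Psi(t,x)&=x\,g(t,-\log x)=\textstyle\int_0^xh(t,-\log y)\,dy .
\end{align*}
The last expression shows that $\Psi$ is increasing and concave in $x$.
With primes denoting $s$-derivatives, we have $\partial_th=-wh'+\frac v2h''$.
Both $h'''$ and $(h'')^2/h'$ are $O(\sigma^{-3})$, uniformly in $s$.
Taylor expansion under the integral gives
$$
\eta:=-\partial_tg=wh'+Dh''+O(\sigma^{-3}),
$$
where $D=w-v/2=w(1-w)/2$.

For $x=e^{-s}$ and $y=e^{-s-\Delta}$ with $\Delta\ge0$, condition~\eqref{eq:twopoint} reads
$$
h(s+\Delta)-h(s)-e^\Delta\eta(s)-\eta(s+\Delta)\le\chi\,(1+e^\Delta).
$$
Expanding at $s$, the left side equals
$$
-A(\Delta)h'(s)+B(\Delta)h''(s)+O\big(\sigma^{-3}(1+e^\Delta)\big)
$$
with an absolute implied constant, where
\begin{align*}
A(\Delta)&=w(1+e^\Delta)-\Delta,\\
B(\Delta)&=\tfrac12\Delta^2-w\Delta-D(1+e^\Delta).
\end{align*}
At $\Delta=1+w$ we have $e^\Delta=1/w$, so $A$, $dA/d\Delta$ and $B$ all vanish there.
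Moreover $d^2A/d\Delta^2\ge w$, and both $A$ and $|B|$ are of order $e^\Delta$ at infinity.
Hence $A\ge0$ and $B^2\le CA\,(1+e^\Delta)$ on $[0,\infty)$ for some constant $C$.
Completing the square yields
$$
-Ah'+Bh''\le\tfrac C4(1+e^\Delta)(h'')^2/h' .
$$
Thus~\eqref{eq:twopoint} holds with $\chi=C'\sigma^{-3}$ for an absolute constant $C'$, and $\int_0^T\chi\,dt=O(1/M)$.

Since $\Psi(0,x)\le x$, a spectrum of infidelity $\epsilon'$ satisfies $\sum_i\Psi(0,\lambda_i)\le\Psi(0,1)+\epsilon'$.
Here $\Psi(0,1)\to0$ as $d\to\infty$, by dominated convergence.
On the other hand,
$$
n\Psi(T,1/n)=g(T,\ell)\ge h(T,\ell)\to\Phi(-\zeta).
$$
By Lemma~\ref{lem:compare}, every state attainable from $\id/n$ at time~\eqref{eq:window} has infidelity at least $\Phi(-\zeta)-o(1)$.
This completes the proof of~(a).

\subsubsection{Lower bound in Theorem~\ref{thm:large}(b)}

Put $\kappa(\alpha)=\alpha\,k((1-\alpha)/\alpha)$ for $\alpha\in(0,1]$, and $\kappa(0)=0$.
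Since $k$ is bounded and Lipschitz on $[0,\infty)$, the function $\kappa$ is continuous on $[0,1]$, and $\kappa(1)=0$.
By the definition of $\tau=\tau(\ell,E)$,
\begin{equation}\label{eq:tau}
\tau\,\kappa(\alpha)\le(1-\alpha)\ell+\alpha E\qquad(0\le\alpha\le1).
\end{equation}
Fix $\delta\in(0,1)$.
Choose $M$, depending only on $\delta$, so large that $\log(1/\delta)/M\le\delta$ and $\kappa$ varies by at most $\delta/2$ on intervals of length $\log(1/\delta)/M$.
For $T>T_d(\epsilon)$ put $u=(\ell-E)/T$ and $K=\max_\alpha(\kappa(\alpha)+u\alpha)$, and let
$$
\Psi(t,x)=e^{-(K+\delta)t}\big(1+(\epsilon e^{-ut}/x)^{1/M}\big)^{-M}.
$$
The local exponent $\alpha_x=x\,\partial_x\Psi/\Psi$ lies in $(0,1)$ and satisfies $\partial\alpha_x/\partial\log x=-\alpha_x(1-\alpha_x)/M$.
Both $\alpha_x$ and $\Psi/x$ decrease with $x$, so $\Psi$ is concave.
Furthermore,
$$
-\partial_t\Psi=(K+\delta-u\alpha_x)\Psi\ge(\kappa(\alpha_x)+\delta)\Psi .
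$$

We verify~\eqref{eq:twopoint} with $\chi=0$. The case $y=x$ is clear.
Let $x=e^ry$ with $r>0$, let $\bar\alpha$ be the mean of the local exponent over $[\log y,\log x]$, and put $\Delta=\bar\alpha r$.
Then $\Psi(x)=e^\Delta\Psi(y)$, $\alpha_x\le\bar\alpha\le\alpha_y$ and $\alpha_y-\alpha_x\le\Delta/M$.
It suffices to show that
\begin{equation}\label{eq:local}
\alpha_y-\alpha_xe^{\Delta-r}\le(\kappa(\alpha_x)+\delta)e^\Delta+\kappa(\alpha_y)+\delta .
\end{equation}
This is immediate if $\delta e^\Delta\ge1$.
Otherwise $\alpha_y-\alpha_x\le\log(1/\delta)/M$.
The left side is then at most $\bar\alpha(1-e^{\Delta-r})+\delta$, and the right side is at least $\kappa(\bar\alpha)(1+e^\Delta)+\delta$.
Since $r-\Delta=\Delta(1-\bar\alpha)/\bar\alpha$, the definition of $\kappa$ gives~\eqref{eq:local}.

Now $\Psi(0,x)\le\min(1,x/\epsilon)$, and the sum of these minima is at most $2$ on any spectrum of infidelity at most $\epsilon$.
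Also $\epsilon e^{-uT}=1/n$.
Lemma~\ref{lem:compare} therefore gives $2\ge n2^{-M}e^{-(K+\delta)T}$.
For an $\alpha$ attaining the maximum in $K$, this implies
$$
(1-\alpha)\ell+\alpha E\le T\kappa(\alpha)+\delta T+M+1 .
$$
Using~\eqref{eq:tau} and letting $T\downarrow T_d(\epsilon)\le\tau$, we obtain
\begin{equation}\label{eq:ratio}
\frac{T_d(\epsilon)}\tau\ge1-\frac{\delta\tau+M+1}{\min(\ell,E)} .
\end{equation}

For uniformity in $\epsilon$, it suffices to show that $\liminf T_d(\epsilon)/\tau\ge1$ along every sequence with $d\to\infty$ and $\epsilon\le\frac12$ for which $E/\ell$ has a limit in $[0,\infty]$.

If the limit is positive and finite, then $\tau=O(\min(\ell,E))$, and the claim follows from~\eqref{eq:ratio} because $\delta$ is arbitrary.

If the limit is zero, taking $\Delta=1+w$ and $\theta$ small shows that $\tau\le(1+o(1))\ell/w$.
By part~(a), $T_d(\epsilon)\ge T_d(\frac12)=(1+o(1))\ell/w$.

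If the limit is infinite, taking $\Delta$ small and $\theta$ large shows that $\tau\le(2+o(1))E$.
By~\eqref{eq:degree},
$$
\textstyle\frac d{dt}\sum_i\log\lambda_i\ge-\sum_{i,j}J_{ij}=-n/2 .
$$
The product of the eigenvalues starts at $n^{-n}$ and must end at most at $\epsilon^{n-1}$.
Hence $T_d(\epsilon)\ge2E(1-1/n)-2\ell=(2-o(1))E$.
This completes the proof of Theorem~\ref{thm:large}.

\section{CONCLUSION}

Under fast unitary control, the optimal cooling problem for the spin-spin system is now solved without further hypotheses.
For every coolable system with a large register, the minimal time at fixed accuracy is given to leading order by a concave maximization on the small system alone.
For a damped qubit with a large register, permutations are optimal through second order at fixed accuracy, and to leading order uniformly in $\epsilon\le\frac12$.
Two questions remain open.
We do not know whether the factor $\frac54$ in Proposition~\ref{prop:54} can be replaced by $1$ when $d>2$, and we have not determined the second-order term for general coolable generators.

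\end{document}
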